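# Reverse Engineering the Convolutional Neural Tangent Kernel: One Hidden Layer per Pixel

Claude

*Autonomous unpublished manuscript*

## Abstract

To design a network by first designing its kernel, one must know which kernels networks can have. Simon, Anand and DeWeese showed that a fully-connected network with one hidden layer realizes any dot-product kernel on normalized data, and they asked for a convolutional analog. We answer this question, up to uniform approximation, for convolutional networks with parallel branches. Every continuous kernel with the evident symmetries is a limit of neural tangent kernels (NTKs), with no normalization of the data. On grayscale images this includes *every* continuous translation-invariant kernel. On images with $P$ normalized pixels, we describe exactly the kernels available at each depth and prove that *$P$ hidden layers are necessary and sufficient* to obtain them all. Necessity follows from a sharp inequality: whatever its activation functions, a network of depth $L$ puts at most a fraction $2^{L+1-m}$ of its NTK on a monomial coupling $m$ pixels. The proof evaluates the kernel at matrices and applies Berger's power inequality.

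## 1. Introduction

An infinitely wide network is described at initialization by its neural network Gaussian process (NNGP) kernel, and during training by its NTK (Jacot et al., 2018). Simon et al. (2022) proposed using this correspondence backwards: choose a kernel suited to the task, then build a network that has it. They did so for fully-connected networks on a sphere, where a single hidden layer turned out to be enough. They suggested that the value of depth should be sought in structured architectures, and singled out the kernel expressivity of convolutional networks (CNNs) as perhaps the most interesting open direction. They also asked whether normalization could be removed.

Convolution raises a new difficulty. A kernel on images depends on one correlation per pixel, while an activation function has only one argument. The forward pass can add kernels and raise them to powers, but it has no operation that multiplies two different kernels. The backward pass supplies one multiplication per layer. We show that these multiplications yield every admissible kernel, and that sums and powers cannot replace them.

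We prove four results.

- **Universality.** We identify all uniform limits of CNN NTKs on unnormalized images. For grayscale images, three hidden layers reach every continuous kernel.
- **Expressivity at each depth.** On normalized images, we characterize the reachable NNGP kernels and NTKs. The set of NTKs grows strictly with depth until depth $P$, where it is complete.
- **A sharp quantitative bound.** A monomial in $m$ pixels carries at most a fraction $2^{L+1-m}$ of a depth-$L$ NTK. It carries at most a fraction $2^{1-m}$ of an NNGP kernel of any depth.
- **Parity.** In the kernel regime, depth $P-1$ learns the parity of $P$ signs from one example in one step. Every network of depth $o(P/\log P)$ needs superpolynomial training cost.

### 1.1 Related Work

The closest result is Theorem 3.1 of Simon et al. (2022), which treats one normalized pixel. It builds on the dual activations of Daniely et al. (2016), whose computation skeletons are the model for our architectures. Later work uses or refines this correspondence (Han et al., 2022; Haas et al., 2023; Holzmüller & Schölpple, 2025).

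Convolutional kernels were computed by Novak et al. (2019) and Arora et al. (2019). Their spectra and function spaces have been analyzed for given architectures (Bietti, 2022; Geifman et al., 2022; Xiao, 2022; Cagnetta et al., 2023). In particular, Geifman et al. study normalized pixels and observe that ReLU CNN kernels are power series with nonnegative coefficients. We prove a converse in which the architecture varies. We know of no earlier such converse, nor of a bound like Theorem 3.3.

Our question differs from approximating *functions* with a fixed NTK (Ji et al., 2020). Our lower bounds allow infinite width, unlike separations based on neuron counts (Rolnick & Tegmark, 2018). They also concern a single target known to the designer, so dimension arguments for families of targets (Kamath et al., 2020) cannot give them.

We borrow several ideas. Pearce et al. (2019) add kernels using parallel branches. Xiao et al. (2018) let the initial variance differ across the positions of a filter. Lakshminarayanan & Singh (2020) study NTKs in which a separate network supplies the gates, and our multiplication lemma imitates this with ordinary layers. The random trees of Appendix B come from Daniely et al. (2017).

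## 2. Theoretical Background

### 2.1 Preliminaries and Notation

Let $\Lambda$ be a periodic grid with $P$ sites. An image is a family $x=(x_p)_{p\in\Lambda}$ of pixels $x_p\in\mathbb R^d$, with translates $(S_\delta x)_p=x_{p+\delta}$. For a pair of images $x,y$, write

$$t_p=|x_p|^2,\qquad t'_p=|y_p|^2,\qquad c_p=\frac{x_p\cdot y_p}{|x_p||y_p|}.$$

All squared pixel norms lie in a fixed compact interval $I\subset(0,\infty)$. Images are *normalized* if $I=\{1\}$. We write $c^k=\prod_p c_p^{k_p}$ and $\mathbf 1=(1,\dots,1)$.

A *CNN* is a finite directed acyclic multigraph of blocks. There are two source blocks: the image, and the constant $1$, which provides biases. Each hidden block $v$ has $n$ channels and an activation function $\phi_v$. The output block has one channel and no activation. Each edge $e$, called a *tap*, has an offset $\delta_e\in\Lambda$, so that a $3\times3$ convolution consists of nine parallel taps. The network computes

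$$z^{(v)}_p=\sum_{e:u\to v}W_e\,x^{(u)}_{p+\delta_e},\qquad x^{(v)}_p=\phi_v(z^{(v)}_p),\qquad W_e=\frac{\sqrt{s_e}\,\omega_e+\sqrt{\eta_e}\,\theta_e}{\sqrt{n_e}}.$$

The matrices $\omega_e$ have independent standard Gaussian entries, and the trainable matrices $\theta_e$ start at zero. We set $n_e=1$ if $u$ is a source and $n_e=n$ otherwise. Thus $s_e\ge0$ is an initial variance and $\eta_e\ge0$ is a learning rate. A tap with $\eta_e=0$ is *frozen*. Activations are locally absolutely continuous with polynomially bounded derivative.

The *depth* is the largest number of blocks with non-affine activation on a directed path. The prediction is the output at site $0$; this covers dense readouts, which have one tap per site. Alternatively, the *pooled head* averages the output over all sites.

Separate learning rates and long offsets are only conveniences. Our NTK results also hold with $3\times3$ filters and the usual NTK parameterization $\eta_e=s_e$ (Appendix C).

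### 2.2 Neural Network Kernels

A *kernel* is a symmetric positive-semidefinite function of two images. For a kernel $K$, let

$$\tau_\phi[K](x,y)=\mathbb E[\phi(z)\phi(z')],$$

where $(z,z')$ is centered Gaussian with variances $K(x,x)$, $K(y,y)$ and covariance $K(x,y)$. Write $K^\delta(x,y)=K(S_\delta x,S_\delta y)$.

As $n\to\infty$, each block has an NNGP kernel and an NTK at site $0$. We call them $K_v,\Theta_v$ before the activation and $\hat K_v,\hat\Theta_v$ after it. They obey the standard recursion (Arora et al., 2019; Yang, 2020):

$$K_v=\sum_{e:u\to v}s_e\hat K_u^{\delta_e},\qquad \Theta_v=\sum_{e:u\to v}\big(\eta_e\hat K_u+s_e\hat\Theta_u\big)^{\delta_e},\tag{1}$$

$$\hat K_v=\tau_{\phi_v}[K_v],\qquad \hat\Theta_v=\tau_{\phi_v'}[K_v]\,\Theta_v.\tag{2}$$

The two sources have $\hat K=x_0\cdot y_0$ and $\hat K=1$, and both have $\hat\Theta=0$. The network's kernels are those of its output block. The pooled head replaces a kernel $F$ by

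$$F^{\rm pool}(x,y)=P^{-2}\sum_{p,q}F(S_px,S_qy).\tag{3}$$

**Admissible kernels.** The recursion involves the images only through $(t,t',c)$, and it does not involve $d$. We call a continuous function $F(t,t',c)$ on $I^P\times I^P\times[-1,1]^P$ *admissible* if it defines a kernel for every $d$. For one normalized pixel, these are the dot-product kernels of Simon et al. The following variant of the theorems of Schoenberg (1942) and Guella et al. (2016) is proved in Appendix A.

**Lemma 2.1.** *Every admissible kernel is a uniform limit of finite sums of kernels $a(t)a(t')c^k$ with $a$ continuous.*

**Reachable kernels.** A function of $(t,t',c)$ is a *reachable NTK* if it is a uniform limit of NTKs of CNNs. It is *reachable at depth $L$* if these CNNs can be taken to have depth at most $L$. Reachable NNGP kernels are defined in the same way.

### 2.3 Hermite Polynomials and the Numerical Radius

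Let $h_k$ be the orthonormal Hermite polynomials for the standard Gaussian measure. For standard Gaussians $z,z'$ with correlation $\rho$,

$$\mathbb E[h_j(z)h_k(z')]=\rho^k\,\mathbb 1_{j=k},\qquad h_{k+1}'=\sqrt{k+1}\,h_k.\tag{4}$$

The *numerical radius* of a complex square matrix is $w(A)=\max_{|u|=1}|\langle u,Au\rangle|$. It is a norm, it equals $1$ at the identity, and the operator norm satisfies $\|A\|\le2w(A)$. It is not submultiplicative, even on commuting matrices. It does, however, respect powers.

**Theorem 2.2** (Berger, 1965; Pearcy, 1966). *For every square matrix $A$ and every integer $k\ge1$, $w(A^k)\le w(A)^k$.*

## 3. Theoretical Results

We define two families of convex cones of polynomials in $c$.

- $\mathcal G_0$ consists of the nonnegative combinations of $1$ and the $c_p$. For $\ell\ge1$, $\mathcal G_\ell$ consists of the finite nonnegative combinations of powers $g^k$, with $g\in\mathcal G_{\ell-1}$ and $k\ge1$.
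- $\mathcal T_L$ consists of the finite sums of products $g_0g_1\cdots g_L$ with $g_\ell\in\mathcal G_\ell$.

Both families increase with the index, contain $1$, and are preserved by translations. Also $\mathcal G_L\subset\mathcal T_L$. A bar denotes uniform closure on $[-1,1]^P$.

> **Theorem 3.1 (Reverse engineering for CNNs).**
>
> **(a)** The reachable NTKs are exactly the admissible kernels.
>
> **(b)** On normalized images, every admissible kernel is an NTK reachable at depth $P$. This fails at depth $P-1$.
>
> **(c)** On grayscale images $x\in[\alpha,\beta]^P$ with $\alpha>0$, every continuous kernel is a uniform limit of NTKs of depth at most $3$. If the kernel is invariant under translating either argument, the networks may use the pooled head.
>
> **Theorem 3.2 (Kernel expressivity at each depth).** On normalized images, the NNGP kernels reachable at depth $L$ are exactly $\overline{\mathcal G_L}$. The NTKs reachable at depth $L$ are exactly $\overline{\mathcal T_L}$.
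>
> **Theorem 3.3 (A factor of two per layer).** On normalized images, let $F=\sum_ja_jc^j$, and let the multi-index $k$ have $m\ge1$ nonzero entries.
>
> **(a)** If $F$ is a reachable NNGP kernel, then $a_k\le2^{1-m}F(\mathbf 1)$.
>
> **(b)** If $F$ is an NTK reachable at depth $L$, then $a_k\le2^{L+1-m}F(\mathbf 1)$. If also no entry of $k$ equals $1$, then $a_k\le2^{L-m}F(\mathbf 1)$.
>
> **(c)** For $c^k=c_1\cdots c_m$, the bound in (a) is attained with $F(\mathbf 1)=1$. So is the first bound in (b), whenever $L+1\le m\le2^{L+1}-1$.

We prove the statements about normalized images here. Parts (a) and (c) of Theorem 3.1 are proved in Appendix A.

All constructions use one lemma, which needs no normalization. Let $\mathsf{GP}_L$ and $\mathsf{NT}_L$ be the NNGP kernels and NTKs reachable at depth $L$ using polynomial activations.

**Lemma 3.4 (Multiplication).** *$\mathsf{GP}_L$ and $\mathsf{NT}_L$ are closed convex cones, and $\mathsf{GP}_L\subset\mathsf{NT}_L$. If $G\in\mathsf{GP}_L$, $\Theta\in\mathsf{NT}_L$ and $\psi$ is a polynomial, then*

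$$\tau_\psi[G]\in\mathsf{GP}_{L+1},\qquad \tau_\psi[G]\,\Theta\in\mathsf{NT}_{L+1}.$$

**Proof.** Merging the output blocks of two networks adds their kernels, and rescaling the output taps rescales the kernels. If we set $\eta_e=s_e$ on the output taps and freeze all others, the NTK equals the NNGP kernel. This proves the first sentence.

The value $\tau_\psi[G](x,y)$ is a polynomial in $G(x,x)$, $G(x,y)$ and $G(y,y)$. By continuity, we may therefore assume that $\Theta$ is the NTK of a network $A$ and that $G$ is the NNGP kernel of a network $B$. Turn both output blocks into hidden blocks with identity activation. Freeze $B$, and multiply every learning rate in $A$ by $1/\varepsilon$. The NTK is linear in the learning rates, so that of $A$ becomes $\Theta/\varepsilon$.

Feed a new block $v$ by two frozen taps of offset zero, with variance $1$ from $B$ and variance $\varepsilon$ from $A$. By (1),

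$$K_v=G+\varepsilon K_A,\qquad \Theta_v=\Theta,\tag{5}$$

where $K_A$ is the NNGP kernel of $A$. Read out from $v$ by a frozen tap of variance $1$. If $\phi_v=\psi$, the resulting NNGP kernel is $\tau_\psi[G+\varepsilon K_A]$. If $\phi_v'=\psi$, the resulting NTK is $\tau_\psi[G+\varepsilon K_A]\,\Theta$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.2.** Networks without hidden blocks give $\mathcal G_0\subset\mathsf{GP}_0$. Suppose $\mathcal G_\ell\subset\mathsf{GP}_\ell$, and take a nonzero $g\in\mathcal G_\ell$. Put $q=g(\mathbf 1)$ and $\psi(z)=q^{k/2}h_k(z/\sqrt q)$. Then $\tau_\psi[g]=g^k$ by (4). Lemma 3.4 gives

$$g^k\in\mathsf{GP}_{\ell+1},\qquad g^k\cdot\mathsf{NT}_\ell\subset\mathsf{NT}_{\ell+1}.$$

By induction, $\overline{\mathcal G_L}\subset\mathsf{GP}_L$ and $\overline{\mathcal T_L}\subset\mathsf{NT}_L$.

Conversely, take any CNN. We claim that $K_v\in\overline{\mathcal G_\ell}$ and $\Theta_v\in\overline{\mathcal T_\ell}$ whenever each path to $v$ has at most $\ell$ non-affine blocks before $v$. We argue along the graph. The source kernels lie in $\mathcal G_0$. Equation (1) preserves the cones, and so does an affine activation.

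For any other activation, the variance $q=K_v(\mathbf 1)$ is the same for all images. If $q=0$, both transforms in (2) are nonnegative constants. Otherwise expand $\phi_v(\sqrt q\,z)=\sum_kb_kh_k(z)$. By (4),

$$\tau_{\phi_v}[K_v]=\sum_kb_k^2\,(K_v/q)^k.$$

This series converges uniformly because $|K_v|\le q$, so it lies in $\overline{\mathcal G_{\ell+1}}$. The same holds for $\tau_{\phi_v'}[K_v]$. Hence $\hat\Theta_v\in\overline{\mathcal T_{\ell+1}}$, which completes the induction. ∎

**Proof of Theorem 3.3.** *Reduction to polynomials.* Suppose that polynomials $F_i$ with nonnegative coefficients converge uniformly on $[-1,1]^P$. They are bounded on the complex unit polydisc by $\sup_iF_i(\mathbf 1)$. By Montel's theorem and the identity theorem, they converge locally uniformly there, so their coefficients converge. By Theorem 3.2, it is therefore enough to prove the bounds on the cones $\mathcal G_\ell$ and $\mathcal T_L$.

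*Evaluation at matrices.* Let $A=(A_p)_{p\in\Lambda}$ be commuting matrices with $w(A_p)\le1$. We claim that

$$w(g(A))\le g(\mathbf 1)\qquad\text{for all }g\in\textstyle\bigcup_\ell\mathcal G_\ell.$$

This holds for $g=1$ and $g=c_p$. It passes to nonnegative combinations because $w$ is a norm, and to powers by Theorem 2.2. Now $\|g(A)\|\le2g(\mathbf 1)$, so if $F$ is a sum of products of $r$ such polynomials, then

$$\|F(A)\|\le2^rF(\mathbf 1).\tag{6}$$

*Extracting a coefficient.* We use the weighted shifts of Crabb (1971). For $i\ge1$, define $C_i$ on the orthonormal basis $e_0,\dots,e_i$ by $C_ie_j=\alpha_je_{j+1}$ for $j<i$ and $C_ie_i=0$. The weights are $\alpha_0=2$ if $i=1$, and $(\sqrt2,1,\dots,1,\sqrt2)$ if $i\ge2$. Applying $2ab\le a^2+b^2$ to each term gives

$$|\langle u,C_iu\rangle|\le\sum_j\alpha_j|u_j||u_{j+1}|\le|u|^2.$$

Thus $w(C_i)\le1$. Moreover, $\langle e_i,C_i^je_0\rangle$ equals $2$ if $j=i$ and $0$ otherwise. Let $C_0$ be the $1\times1$ zero matrix.

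Let $A_p$ act as $C_{k_p}$ on the $p$-th factor of $\bigotimes_p\mathbb C^{k_p+1}$. These matrices commute. Each is a direct sum of copies of $C_{k_p}$, so $w(A_p)\le1$. Then

$$\Big\langle\bigotimes_pe_{k_p},\ F(A)\bigotimes_pe_0\Big\rangle=2^ma_k,$$

and (6) gives $a_k\le2^{r-m}F(\mathbf 1)$. Taking $r=1$ proves (a). Taking $r=L+1$ proves the first bound in (b).

For the second bound, linearity lets us assume $F=g_0g_1\cdots g_L$ with $g_0=1$ or $g_0=c_p$. Then $a_k$ is either zero or the coefficient of $c^k$ or $c^k/c_p$ in $g_1\cdots g_L$. If no entry of $k$ is $1$, this monomial still involves $m$ pixels. The bound with $r=L$ applies.

*Sharpness.* Put $B_{\{p\}}=c_p$. For a larger set of pixels, split it as evenly as possible into $S$ and $T$, and put

$$B_{S\cup T}=\Big(\frac{B_S+B_T}{2}\Big)^2.$$

By induction, $B_S(\mathbf 1)=1$, the coefficient of $\prod_{p\in S}c_p$ in $B_S$ is $2^{1-|S|}$, and $B_S\in\mathcal G_\ell$ whenever $|S|\le2^\ell$. This attains (a). For (b), partition the $m$ pixels into sets $S_0,\dots,S_L$ with $1\le|S_\ell|\le2^\ell$, and take $\prod_\ell B_{S_\ell}$. ∎

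**Proof of Theorem 3.1(b).** Every monomial $1\cdot c_1^{k_1}\cdots c_P^{k_P}$ lies in $\mathcal T_P$. Sufficiency follows from Lemma 2.1 and Theorem 3.2. At depth $P-1$, Theorem 3.3(b) bounds the coefficient of $c_1^2\cdots c_P^2$ by $F(\mathbf 1)/2$. This monomial is therefore not reachable at that depth. ∎

**An explicit recipe.** To reach $c^k$, list the pixels as $p_1,\dots,p_P$ and build a tower of $P$ blocks. Block $\ell$ reads pixel $p_\ell$ with variance $1$ and the previous block with variance $\varepsilon$. Its activation is $h_{j+1}/\sqrt{j+1}$, where $j=k_{p_\ell}$. Train only a zero-initialized bias in the first block, at rate $\varepsilon^{1-P}$. By (1), (2) and (4), the NTK is $c^k+O(\varepsilon)$. Parallel towers give sums of monomials.

If the pixels are listed by distance from site $0$, then $p_\ell$ is at most $\ell-1$ steps away. So with $3\times3$ filters, this network has $P$ hidden layers even when the identity blocks that transport pixels are counted.

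**Every layer matters.** The monomial $c_1^2\cdots c_L^2$ is reachable at depth $L$ and not at depth $L-1$, for each $1\le L\le P$. The single hidden layer of Simon et al. is the case $P=1$. Average pooling between layers does not remove the obstruction (Appendix C).

**Priors are more constrained than training.** By Theorem 3.3(a), even $c_1c_2$ is not a reachable NNGP kernel, at any depth. For one normalized pixel the two kinds of kernel are equally expressive, but for two pixels they already differ. With separate learning rates, (5) also shows that on normalized images any reachable NNGP kernel and any reachable NTK can be approximated simultaneously.

## 4. Case Study: the Parity Problem

Let the pixels be independent and uniform on the unit sphere, and consider the target

$$\chi(x)=\prod_p\sqrt d\,x_{p,1}.$$

For $d=1$ this is, up to sign, the parity problem studied by Simon et al. Let $\zeta$ be one coordinate of a uniform unit vector. By rotation invariance, $\chi$ is an eigenfunction of $\Theta=\sum_ka_kc^k$ with eigenvalue

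$$\lambda=\sum_ka_k\prod_p\mathbb E[\zeta^{k_p+1}].$$

Only multi-indices with all entries odd contribute. For $\Theta\ne0$, define the *efficiency* $\mathcal E=d^P\lambda/\Theta(\mathbf 1)$. Then $\mathcal E\le1$, with equality for $\Theta=\prod_pc_p$, which is reachable at depth $P-1$.

**Theorem 4.1.** *Every nonzero NTK reachable at depth $L\ge1$ satisfies*

$$\mathcal E\le2^{L+1}\Big(\frac{d+5}{2d+4}\Big)^P\quad(d\ge2),\qquad\quad \mathcal E\le2L\exp\Big(-\frac{P-L-1}{128L}\Big)\quad(d=1).$$

The proof is in Appendix B. For $d\ge2$, efficiency $1/\mathrm{poly}(P)$ thus requires depth linear in $P$.

For $d=1$, we translate the bound into training cost. Take any $N$ training points $x^1,\dots,x^N$ with Gram matrix $\Gamma$. Kernel gradient descent on the squared loss starts from $f_0=0$ and sets

$$f_{j+1}=f_j+\gamma\sum_ir_{j,i}\,\Theta(\cdot,x^i),\qquad r_{j,i}=\chi(x^i)-f_j(x^i),$$

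with a stable step size $0<\gamma\le2/\|\Gamma\|$.

**Corollary 4.2.** *Let $d=1$. If a CNN of depth $L\ge1$ reaches test mean squared error $1/2$ after $T$ steps, then*

$$NT\ge\frac1{16L}\exp\Big(\frac{P-L-1}{128L}\Big).$$

*At depth $P-1$, arbitrarily small test error is achieved with $N=T=1$.*

**Proof.** Stability gives $|r_j|\le|r_0|=\sqrt N$ and $\gamma\le2/\Theta(\mathbf 1)$. Hence

$$\mathbb E[f_T\chi]=\gamma\lambda\sum_{j<T}r_j\cdot r_0\le2\mathcal ENT.$$

The test error is therefore at least $1-4\mathcal ENT$, and Theorem 4.1 gives the first claim. For the second, $\prod_pc_p=\chi(x)\chi(y)$. If $\Theta$ is uniformly within $\varepsilon\le1$ of this kernel, then one example and $\gamma=1$ give $|f_1-\chi|\le\varepsilon$. ∎

The encoding of the bits matters. If they are presented as intensities $1$ and $2$, Theorem 3.1(c) gives one-step learning at depth $3$. Intensities can influence the variances inside a network, while signs and directions cannot.

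## 5. Conclusions

We have determined which kernels CNNs with branches can approximate, and what depth they need on normalized images. In that setting, depth counts the number of kernels that the backward pass can multiply. In the range of Theorem 3.3(c), each missing multiplication costs exactly a factor of two.

Our results concern infinite width and uniform limits. The constructions can use many branches and extreme hyperparameters, and we do not bound the width they need. The lower bounds cover plain sequential CNNs, but we do not characterize the kernels of that smaller class. For parity with $d=1$, a logarithmic gap remains between the necessary depth $\Omega(P/\log P)$ and the sufficient depth $P-1$.

## Appendix A. Proofs of Lemma 2.1 and Theorem 3.1(a, c)

Write $a\otimes a$ for the kernel $a(t)a(t')$.

**Proof of Lemma 2.1.** Let $F$ be admissible. Independently for each $p$, let $g_p,g_p'$ be standard Gaussian vectors in $\mathbb R^D$ with coordinatewise correlation $c_p$. Put $\xi_p=g_p/|g_p|$ and $\xi_p'=g_p'/|g_p'|$.

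Each of $|g_p|^2/D$, $|g_p'|^2/D$ and $g_p\cdot g_p'/D$ has variance at most $2/D$. So $\xi_p\cdot\xi_p'\to c_p$ in probability as $D\to\infty$, uniformly in $c_p$. By uniform continuity,

$$\mathbb E\,F\big(t,t',(\xi_p\cdot\xi_p')_p\big)\to F(t,t',c)\quad\text{uniformly}.$$

For fixed $D$, the integrand is a continuous kernel on the compact space $I^P\times(\mathbb S^{D-1})^P$. By Mercer's theorem, it is a uniform limit of finite sums of terms $f(t,\xi)f(t',\xi')$ with $f$ continuous.

Expand $f(t,\xi)$, as a function of $g\in\mathbb R^{DP}$, in products of Hermite polynomials. Its coefficients $a_\nu(t)$ are continuous, and (4) gives

$$\mathbb E[f(t,\xi)f(t',\xi')]=\sum_\nu a_\nu(t)a_\nu(t')\prod_pc_p^{|\nu_p|},$$

where $|\nu_p|$ is the degree in $g_p$. The series $\sum_\nu a_\nu(t)^2=\mathbb Ef(t,\xi)^2$ converges uniformly by Dini's theorem. By Cauchy–Schwarz, so does the displayed series. ∎

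**Lemma A.1.** *If $b:I^P\to(0,\infty)$ is continuous, then $b\otimes b\in\mathsf{GP}_2$.*

**Proof.** By closedness, assume $b=e^\mu$ with $\mu$ a polynomial. The functions $(\alpha\cdot t)^j$, with $\alpha\in[0,\infty)^P$ and $j\ge0$, span all polynomials by polarization. So we may write

$$\mu(t)=\frac1M\sum_{i=1}^M\beta_i(\alpha_i\cdot t)^{j_i},\qquad\beta_i\in\mathbb R.$$

The kernel $G_i=\sum_p\alpha_{ip}\,x_p\cdot y_p$ lies in $\mathsf{GP}_0$ and has variance $\alpha_i\cdot t$. At this variance, $\psi_i(z)=\beta_iz^{2j_i}/(2j_i-1)!!$ has Gaussian mean $\beta_i(\alpha_i\cdot t)^{j_i}$. By Lemma 3.4, $\mathsf{GP}_1$ contains

$$G=\frac1M\sum_i\tau_{1+\varepsilon\psi_i}[G_i]=1+\varepsilon\big(\mu(t)+\mu(t')\big)+O(\varepsilon^2),$$

where the error is uniform. Now take $\psi(z)=e^{\kappa z-\kappa^2}$ with $\kappa^2=1/(2\varepsilon)$. Then

$$\tau_\psi[G]=\exp\Big(\tfrac{\kappa^2}2\big[G(x,x)+G(y,y)+2G(x,y)-4\big]\Big)=e^{\mu(t)+\mu(t')+O(\varepsilon)}.$$

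For fixed $\varepsilon$, the Taylor polynomials of $\psi$ converge to $\psi$ in Gaussian $L^2$, uniformly over bounded variances. Hence $\tau_\psi[G]\in\mathsf{GP}_2$. Let $\varepsilon\to0$. ∎

**Lemma A.2.** *If $a:I^P\to\mathbb R$ is continuous, then $a\otimes a\in\mathsf{NT}_3$.*

**Proof.** Rescale so that $|a|\le1/2$, and put $b=\sqrt{1+a}$. Abbreviate $b=b(t)$ and $b'=b(t')$. A Gaussian pair with kernel $b\otimes b$ has the form $(bZ,b'Z)$ for a single standard Gaussian $Z$. Let

$$\psi_j(z)=\frac{z^j}{\sqrt{(2j-1)!!}}\Big(\frac{z^2}{2j}-1\Big).$$

Using $\mathbb EZ^{2j}=(2j-1)!!$, we obtain

$$\tau_{\psi_j}[b\otimes b]\cdot(b^{-j}\otimes b^{-j})=\frac{(2j+1)(2j+3)}{4j^2}\,b^2b'^2-\frac{2j+1}{2j}\,(b^2+b'^2)+1.$$

By Lemma A.1, both $b\otimes b$ and $b^{-j}\otimes b^{-j}$ lie in $\mathsf{GP}_2\subset\mathsf{NT}_2$. So the left side lies in $\mathsf{NT}_3$ by Lemma 3.4. As $j\to\infty$, the right side tends uniformly to $(b^2-1)(b'^2-1)=a\otimes a$. ∎

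**Proof of Theorem 3.1(a).** The NTK of a CNN is positive-semidefinite for every $d$, being a limit of Gram kernels. By induction along the graph, each block's variance is either identically zero or everywhere positive. The transforms in (2) are continuous in the covariance when the variances are positive. So every NTK is admissible, and admissibility survives uniform limits.

Conversely, by Lemma 2.1 it suffices to reach $(a\otimes a)\,c^k$. Absorbing the factor $\prod_pt_p^{-k_p/2}$ into $a$, it suffices to reach

$$(a\otimes a)\prod_p(x_p\cdot y_p)^{k_p}.$$

Start from Lemma A.2. Then apply Lemma 3.4 once for each remaining factor, with $G=x_p\cdot y_p$ and $\psi(z)=z$. ∎

**Proof of Theorem 3.1(c).** Here $d=1$ and $x_p=\sqrt{t_p}$, so the target is a continuous kernel on $I^P$ with $I=[\alpha^2,\beta^2]$. By Mercer's theorem it is a uniform limit of finite sums of kernels $a\otimes a$, and Lemma A.2 applies. The average (3) fixes translation-invariant kernels and does not increase uniform distances. ∎

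## Appendix B. Proof of Theorem 4.1

Both $\lambda$ and $\Theta(\mathbf 1)$ are linear in $\Theta$ and continuous in the uniform norm. By Theorem 3.2, we may assume $\Theta=g_0\cdots g_L$ with $g_\ell\in\mathcal G_\ell$ and $g_\ell(\mathbf 1)=1$.

**The case $d\ge2$.** For $\zeta\in[-1,1]$, put $\sigma=\sqrt{1-\zeta^2}$. Define a $2\times2$ matrix by $Ae_0=(1+\sigma)e_1$ and $Ae_1=(1-\sigma)e_0$. Then $|\langle u,Au\rangle|\le2|u_0||u_1|$, so $w(A)\le1$. Since $A^2$ is $\zeta^2$ times the identity, $\langle e_1,A^je_0\rangle$ equals $(1+\sigma)\zeta^{j-1}$ for odd $j$ and vanishes for even $j$.

Place one such matrix, with parameter $\zeta_p$, on each tensor factor. Then (6) gives

$$\sum_{k\text{ all odd}}a_k\prod_p(1+\sigma_p)\,\zeta_p^{k_p-1}\le2^{L+1}.$$

Multiply by $\prod_p\big(d\,\zeta_p^2/(1+\sigma_p)\big)$, and average over independent $\zeta_p$ distributed as a coordinate of a uniform unit vector. This yields

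$$\mathcal E\le2^{L+1}\Big(\mathbb E\,\frac{d\,\zeta^2}{1+\sqrt{1-\zeta^2}}\Big)^P.$$

On $[0,1]$ we have $(1+\sqrt{1-u})(1+u)\ge(2-u)(1+u)\ge2$. Also $\mathbb E\zeta^2=1/d$ and $\mathbb E\zeta^4=3/(d(d+2))$. The expectation is therefore at most $\frac12\big(1+\frac3{d+2}\big)=\frac{d+5}{2d+4}$. ∎

**The case $d=1$.** We use Talagrand's inequality in the following form (Alon & Spencer, 2008, Theorem 7.7.1). Let $\rho$ be an integer-valued function of independent variables that changes by at most $1$ when one variable changes. Suppose that whenever $\rho\ge R$, the values of some set of at most $2R$ variables already force $\rho\ge R$. Then, for $u\ge0$,

$$\Pr\big[\rho\le R-u\sqrt{2R}\big]\,\Pr[\rho\ge R]\le e^{-u^2/4}.$$

**Lemma B.1.** *Let $Y$ and finitely many $Z_{ji}$, $1\le i\le k_j$, be independent random vectors in $\mathbb F_2^P$, where the law of $Z_{ji}$ depends only on $j$. Let $\rho$ be the dimension of the span of the differences $Z_{ji}-Z_{ji'}$, and let $X=Y+\sum_{j,i}Z_{ji}$. For every vector $v$ and integer $R\ge1$,*

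$$\Pr[X=v,\ \rho\ge R]\le2e^{-R/64}.$$

**Proof.** For $\xi\in\mathbb F_2^P$, let $\pi_j=\Pr[\xi\cdot Z_{j1}=0]$. Fourier inversion, with $\xi$ uniform, gives

$$\Pr[X=v]\le\mathbb E_\xi\prod_j|2\pi_j-1|^{k_j}\le\mathbb E_\xi\prod_j\big(\pi_j^{k_j}+(1-\pi_j)^{k_j}\big)=\mathbb E\,2^{-\rho}.$$

The equality holds because the last product is the probability that all the differences are orthogonal to $\xi$.

Deleting one $Z_{ji}$ lowers $\rho$ by $0$ or $1$, so changing it alters $\rho$ by at most $1$. Any $R$ linearly independent differences involve at most $2R$ variables. Talagrand's inequality thus gives

$$\Pr[\rho\le R/2]\,\Pr[\rho\ge R]\le e^{-R/32}.$$

If the second factor is at most $e^{-R/64}$, we are done. Otherwise the first factor is, and $\Pr[X=v]\le e^{-R/64}+2^{-R/2}\le2e^{-R/64}$. ∎

*A random forest.* Assume $P>L+1$, since otherwise the bound is trivial. For $\ell\ge1$, any $g\in\mathcal G_\ell$ with $g(\mathbf 1)=1$ is a convex combination of powers $f^k$, with $f\in\mathcal G_{\ell-1}$ and $f(\mathbf 1)=1$. Fix such representations.

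Start with $L+1$ roots, where root $\ell$ has level $\ell$ and label $g_\ell$. A node of level $\ell\ge1$ independently draws a pair $(f,k)$ from the representation of its label. It then has $k$ children of level $\ell-1$, each labeled $f$. A node of level $0$ draws the monomial $1$ or $c_p$ according to the coefficients of its label. Its *value* in $\mathbb F_2^P$ is $0$ or the $p$-th basis vector, respectively. The value of any other node is the sum of its children's values.

Let $X$ be the sum of the root values. The product of all drawn monomials is $c^k$ with probability $a_k$. Hence

$$\mathcal E=\sum_{k\text{ all odd}}a_k=\Pr[X=\mathbf 1].$$

*Some level has large rank.* For $1\le\ell\le L$, let $D_\ell$ be the span of the differences between values of siblings whose parent has level $\ell$. Let $V_\ell=D_1+\dots+D_\ell$ and $V_0=0$. We claim that:

1. $V_\ell$ is spanned by vectors of Hamming weight at most $2$;
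2. modulo $V_\ell$, each level-$\ell$ value equals a vector of weight at most $1$.

Both hold for $\ell=0$. Suppose they hold for $\ell-1$. Then each generator of $D_\ell$ is congruent modulo $V_{\ell-1}$ to a vector of weight at most $2$, which gives the first claim. Modulo $V_\ell$, all children of a level-$\ell$ node are congruent to the same vector of weight at most $1$, which gives the second.

If $X=\mathbf 1$, these claims imply $P\le L+1+2\dim V_L$. So some $D_\ell$ has dimension at least $R=\lceil(P-L-1)/(2L)\rceil$.

*Conclusion.* Fix $\ell$ and condition on all draws at levels $\ell$ and above. The children of the level-$\ell$ nodes then have independent values, identically distributed among siblings. Their sum, plus the independent sum $Y$ of the values of the roots below level $\ell$, is $X$. Lemma B.1 gives

$$\Pr[X=\mathbf 1,\ \dim D_\ell\ge R]\le2e^{-R/64}.$$

A union bound over the $L$ levels finishes the proof. ∎

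## Appendix C. Parameterization, Filter Size and Pooling

**Proposition C.1.** *Every kernel in $\mathsf{NT}_L$ is reachable at depth $L$ by networks with $3\times3$ filters and $\eta_e=s_e$ for all taps.*

**Proof.** With polynomial activations, the NTK $\Theta$ depends continuously on the variances, so assume all $s_e>0$. For large $M$, replace each tap $e:u\to v$ by a chain of $M_e=\lceil M\eta_e/s_e\rceil+P$ taps through identity blocks. Give them variances $1,\dots,1,s_e$, learning rates equal to their variances, and offsets in $\{-1,0,1\}^2$ summing to $\delta_e$. The depth is unchanged.

By (1), the chain contributes $s_e\hat K_u^{\delta_e}$ to $K_v$ and $s_e(M_e\hat K_u+\hat\Theta_u)^{\delta_e}$ to $\Theta_v$. It therefore acts as the original tap with learning rate $M\eta_e+O(1)$. By linearity in the learning rates, the new NTK is $M\Theta+O(1)$. Divide the variances and learning rates of the output taps by $M$, and let $M\to\infty$. ∎

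**Proposition C.2.** *Allow average-pooling layers anywhere in the network, without counting them toward depth. Let $d\ge2P$. Restrict to pairs $x,y$ in which each image has orthonormal pixels and $x_p\cdot y_q=c_p\mathbb 1_{p=q}$. Then the restricted NTK of a depth-$L$ network, with either head, lies in $\overline{\mathcal T_L}$. In particular, $(c_1^2\cdots c_P^2)^{\rm pool}$ still requires depth $P$.*

**Proof.** Such pairs exist for every $c\in[-1,1]^P$: take $x_p=e_p$ and $y_p=c_pe_p+\sqrt{1-c_p^2}\,e_{P+p}$.

With pooling, the recursion (1)–(2) is run on two-site kernels $K^{pq},\Theta^{pq}$, and a pooling layer replaces these by nonnegative combinations over pairs of sites (Arora et al., 2019; Yang, 2020). At the image source, $\hat K^{pq}(x,y)\in\mathcal G_0$ and $\hat K^{pq}(x,x)=\hat K^{pq}(y,y)=\mathbb 1_{p=q}$. By translation symmetry, each block has a single variance, shared by all sites and both images and independent of $c$. The induction in the proof of Theorem 3.2 therefore applies to every pair $(p,q)$.

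Finally, by (3), the stated kernel restricts to $P^{-1}c_1^2\cdots c_P^2$. Theorem 3.3(b) excludes this from $\overline{\mathcal T_{P-1}}$. ∎
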